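\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\E{\mathcal E}
\def\C{\mathcal C}
\def\n{\mathbf n}
\def\div{\nabla\!\cdot\!}
\def\Hdiv{H^{\text{div}}}
\DeclareMathOperator{\Capa}{cap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Stokes drag of any obstacle is at most four times its capacity, with an application to coarse grids for $\Hdiv$-conforming methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stokes drag of an arbitrary compact set in $\R^d$, $d\ge3$, at unit speed and viscosity, is shown to lie between one and four times its Newtonian capacity. No regularity, thickness or connectedness is assumed. In three dimensions, the Stokes radius of every body of positive capacity lies between $1$ and $16/9$ times its electrostatic radius. Analogous bounds hold for all rigid motions and for the Einstein viscosity coefficient. The proof builds divergence free fields from pairs of harmonic functions and estimates them by the Alt--Caffarelli--Friedman monotonicity formula. As an application, we give a two-level vertex patch preconditioner for the velocity of $\Hdiv$-conforming discontinuous Galerkin discretizations, whose coarse mesh does not resolve the obstacles. If the obstacles are unions of fine cells in the central half of each coarse cell, the condition number is bounded independently of their shape, of both mesh sizes and of the inf-sup constant.
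\end{abstract}

\section{Introduction}

Kanschat and Mao~\cite{KM} studied a multigrid method for the Stokes equations which works on divergence free functions, so that no approximation of the Schur complement is needed. They observed that it converges about as fast as multigrid for the Laplacian. Their method, like those in~\cite{AFW,Sch}, rests on a grid transfer which keeps functions divergence free. When the coarse mesh resolves the domain, the natural embedding has this property.

Suppose now that the fluid contains an obstacle $K$ which the coarse mesh does not see, such as a tangle of fibers. A coarse function must be corrected so that it vanishes on $K$. For the Laplacian, the energy of the correction is measured by the capacity of $K$. For the Stokes equations the correction must be divergence free, and its energy is the drag of $K$. Whether the two problems still behave alike thus depends on a basic question: \emph{is the drag bounded by a fixed multiple of the capacity, whatever the shape?}

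The same question is known from other fields. In homogenization, capacity and drag determine the zero order terms of the limit equations~\cite{CM,All}. In the physics of macromolecules, Hubbard and Douglas~\cite{HD} proposed to replace the hydrodynamic radius of a particle by its electrostatic capacitance. They derived this approximation by averaging the Oseen tensor over angles. Douglas and Garboczi~\cite{DG} related intrinsic viscosity to polarizability in a similar spirit. The first relation is exact for ellipsoids, and Roscoe~\cite{Ros} found an exact electrostatic analogy for plane plates. Lower bounds for the drag are classical consequences of variational principles, see~\cite{Wei}. The classical upper bound compares $K$ with an enclosing body~\cite{HP}, and loses an unbounded factor for tenuous sets. We know of no earlier upper bound in terms of capacity that is independent of the shape.

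Our main result, Theorem~\ref{th:main}, is such a bound. For every compact $K\subset\R^d$, $d\ge3$, and every direction of motion,
\begin{gather*}
  \Capa K\le\text{drag of }K\le4\Capa K .
\end{gather*}
In particular, the drag of a body varies with the direction by a factor of at most four. The theorem also covers rotations, and Theorem~\ref{th:flows} treats linear and general smooth flows. It follows that both electrostatic approximations above are correct up to absolute constants. We do not know whether $4$ is optimal. In three dimensions it cannot be replaced by a number below $2$.

The usual way to make a cut-off function divergence free is to apply a right inverse of the divergence on the fluid domain. This brings in the inf-sup constant, which has no lower bound over all obstacles. We use instead the field $U\nabla U'-U'\nabla U$, where $U$ and $U'$ are harmonic outside $K$ and vanish on $K$. It is divergence free as in Green's identity, and \emph{all} its components vanish on $K$. Its curl is a product of two gradients. One factor can be bounded pointwise by the monotonicity formula of Alt, Caffarelli and Friedman~\cite{ACF}, in the way these authors bounded gradients in two-phase free boundary problems.

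We then return to the solver. Preconditioners for narrow and perforated domains commonly add a pressure Laplacian to the approximate Schur complement, see~\cite{PIOM,SKKM,XXZGX,XXG}. Multigrid for given Brinkman coefficients was studied numerically in~\cite{KLM}. We stay in the divergence free subspace and use a Brinkman problem on the coarse level, whose scalar coefficient is the capacity per unit volume. Theorem~\ref{th:twolevel} bounds the condition number for obstacles of any shape which keep their distance from the coarse faces. The patch problems are solved exactly. The grid transfer is modeled on the restriction operators of homogenization theory~\cite{All}.

Section~\ref{sec:problem} defines drag, capacity and the discretization, and Section~\ref{sec:method} describes the two-level method. Section~\ref{sec:drag} contains the comparison theorems and needs only Section~\ref{sec:def}. The preconditioner is analyzed in Section~\ref{sec:conv}. Consequences and examples follow in Section~\ref{sec:examples}.

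\section{The Stokes problem with obstacles and its discretization}
\label{sec:problem}

Throughout, $d\ge3$ and the viscosity is one. We write $\|\cdot\|_S$ for the $L^2$-norm on $S$ and omit $S=\R^d$.

\subsection{Drag and capacity}
\label{sec:def}

Let $\dot H^1$ be the space of scalar or vector valued $v\in L^{2d/(d-2)}(\R^d)$ with $\nabla v\in L^2$. For a compact set $K$ and a $C^2$ function or field $w$, let
\begin{gather*}
  \E_K(w)=\inf\bigl\{\|\nabla v\|^2 : v\in\dot H^1,\ v=w\text{ in a neighborhood of }K\bigr\}.
\end{gather*}
For a divergence free field $w$, let $\E_K^0(w)$ be the same infimum under the additional constraint $\div v=0$ in $\R^d$. Both are nonnegative quadratic forms in $w$, being decreasing limits of such forms as the neighborhood shrinks. Clearly,
\begin{gather}
  \label{eq:lower}
  \E_K(w)\le\E^0_K(w).
\end{gather}
Moreover, $\E_K(w)=\sum_i\E_K(w\cdot e_i)$ for every orthonormal basis $e_1,\dots,e_d$.

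The \emph{capacity} is $\Capa K=\E_K(1)$, so that a ball of radius $a$ in $\R^3$ has capacity $4\pi a$. If $\varphi\in\dot H^1$ is continuous and equals one on $K$, then $\Capa K\le\|\nabla\varphi\|^2$, as one sees from $\min\{1,(1+\delta)\varphi\}$ with $\delta\to0$.

The \emph{drag} in the direction of a unit vector $e$ is $\E_K^0(e)$. For a smooth body, this is the force against the motion with velocity $e$, by the principle of minimal dissipation~\cite{HP,HB}. More generally, a \emph{rigid motion} is a field $w(x)=b+Sx$ with skew $S$, and $\E_K^0(w)$ is the power needed to sustain it. For rough sets, the no-slip condition could also be imposed in a weaker sense. This can only lower the infimum, so our upper bounds remain valid.

We use the Bogovski\u\i{} operator only on fixed shells, which contain no obstacle. On a bounded Lipschitz domain $S$, it is a linear map from functions $g\in L^2(S)$ with mean zero to fields $v\in H^1_0(S)$, such that $\div v=g$ and $\|\nabla v\|_S\le C\|g\|_S$. The constant does not change when $S$ is translated or dilated~\cite[Section III.3]{Gal}.

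\subsection{Discontinuous Galerkin discretization}
\label{sec:dg}

Let $\T_H$ be any finite set of cells of the Cartesian grid of width $H$, and let $D$ be the interior of the union of their closures. For $T\in\T_H$, let $T^\circ$ be the closed concentric cube with edge length $H/2$. The fine grid has width $h=H/(4N)$ with an arbitrary integer $N\ge1$.

In each $T\in\T_H$, the obstacle $K_T\subset T^\circ$ is an arbitrary, possibly empty, union of closed fine cells. The fluid domain is $\Omega=D\setminus\bigcup_TK_T$. An obstacle may enclose chambers and long channels, so the inf-sup constant of $\Omega$ can be arbitrarily small.

We discretize
\begin{gather*}
  -\triangle u+\nabla p=f,\quad\div u=0\quad\text{in }\Omega,
  \qquad u=0\quad\text{on }\partial\Omega
\end{gather*}
as in~\cite{CKS,KM}. Let $V_h^0$ be the space of divergence free Raviart--Thomas functions of degree $k\ge0$ on the fine cells in $\Omega$, with zero normal component on $\partial\Omega$. All discrete functions are extended by zero. For piecewise $H^1$ fields, let
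\begin{gather*}
  \|v\|_h^2=\sum_t\|\nabla v\|_t^2+h^{-1}\sum_F\|[v]\|_F^2,
\end{gather*}
where $t$ and $F$ run through the cells and faces of the whole fine grid and $[v]$ is the jump. Let $a_h$ be the symmetric interior penalty form with penalty $\sigma/h$. We only use that $a_h(v,v)$ and $\|v\|_h^2$ are equivalent on $V_h^0$, which holds for $\sigma$ above a threshold depending on $d$ and $k$. The discrete velocity $u_h\in V_h^0$ solves
\begin{gather}
  \label{eq:discrete}
  a_h(u_h,v)=(f,v)\qquad\forall v\in V_h^0 .
\end{gather}
The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $d$, $k$ and $\sigma$.

Two standard operators are needed. The first is the canonical Raviart--Thomas interpolation $\Pi_h$, applied to piecewise $H^1$ fields in $\Hdiv(\R^d)$, see~\cite{BBF}. It acts cell by cell, reproduces constants, preserves face fluxes, and maps divergence free fields to divergence free fields. The local estimate $\|\nabla\Pi_hy\|_t+h^{-1/2}\|y-\Pi_hy\|_{\partial t}\lesssim\|\nabla y\|_t$ gives
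\begin{gather}
  \label{eq:Pi}
  \|\Pi_hy\|_h\lesssim\|y\|_h .
\end{gather}

The second is nodal averaging, compare~\cite{KP}. For $v\in V_h^0$, let $v^c$ be the continuous, piecewise multilinear field with the following nodal values. At a node all of whose $2^d$ cells lie in $\Omega$, take the average of the cell means of $v$. At all other nodes, take zero. Then $v^c$ vanishes outside $\Omega$, and
\begin{gather}
  \label{eq:avg}
  \|\nabla v^c\|+h^{-1}\|v-v^c\|\lesssim\|v\|_h .
\end{gather}
The constant does not depend on $\Omega$, since the $2^d$ cells around a node are connected through faces of the whole grid and $v=0$ on those outside $\Omega$.

\section{Two-level method}
\label{sec:method}

\subsection{The coarse problem and the grid transfer}

The coarse space ignores the obstacles. Let $V_H^0$ consist of the divergence free, lowest order Raviart--Thomas functions on $\T_H$ with zero normal component on $\partial D$. Define $\|\cdot\|_H$ and the average $w^c$ as above, with $H$ and $D$ in place of $h$ and $\Omega$. The coarse bilinear form is of Brinkman type,
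\begin{gather}
  \label{eq:b}
  b_H(w,w)=\|w\|_H^2+\sum_{T\in\T_H}\frac{\Capa K_T}{H^d}\,\|w\|_T^2 .
\end{gather}

The grid transfer uses a correction operator supported away from the obstacles. Let $Y$ be the space of fields $y\in\Hdiv(\R^d)$ which are piecewise $H^1$ on the fine grid, vanish outside $D$, and have zero divergence in every $T^\circ$.

\begin{lemma}
\label{lem:C}
There is a linear map $\C:Y\to H^1_0(D;\R^d)$ such that $\C y$ has the same divergence and the same fluxes through the coarse faces as $y$. The field $\C y$ vanishes on every $T^\circ$ and on every coarse cell on which $y$ vanishes. Moreover,
\begin{gather}
  \label{eq:C}
  \|\nabla\C y\|_T\lesssim\|\div y\|_T+H^{-1/2}\|y\cdot\n\|_{\partial T}.
\end{gather}
If $y$ is divergence free and all its coarse fluxes vanish, then $\C y=0$.
\end{lemma}

\begin{proof}
For each interior coarse face $F$, fix a smooth field $\beta_F$ with unit flux through $F$, supported within distance $H/8$ of its center, with $\|\nabla\beta_F\|\lesssim H^{-d/2}$. Let $\beta=\sum_F\bigl(\int_Fy\cdot\n\bigr)\beta_F$. Then $\div(y-\beta)$ vanishes in $T^\circ$ and has mean zero on the shell $T\setminus T^\circ$. Apply the Bogovski\u\i{} operator of each shell to it, and add the results to $\beta$. This defines $\C y$. Estimate~\eqref{eq:C} follows from $|\int_Fy\cdot\n|\le H^{(d-1)/2}\|y\cdot\n\|_F$, and the other properties hold by construction.
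\end{proof}

Fix Lipschitz functions $0\le\zeta_T\le1$ which equal one on $T^\circ$, vanish outside $T$, and satisfy $|\nabla\zeta_T|\lesssim H^{-1}$. For $w\in V_H^0$ with cell means $\bar w_T$, let
\begin{gather}
  \label{eq:w}
  w'=w^c+\sum_T\zeta_T(\bar w_T-w^c),\qquad \widetilde w=w'+\C(w-w').
\end{gather}
The field $\widetilde w\in H^1_0(D;\R^d)$ is divergence free, has the coarse fluxes of $w$, and equals $\bar w_T$ on $T^\circ$.

It remains to remove these constants from the obstacles. For $e\in\R^d$, consider the divergence free Raviart--Thomas functions of degree $k$ on the whole fine grid which vanish outside $T$ and equal $e$ on $K_T$. Such functions exist by the proof of Lemma~\ref{lem:I} below. Let $\chi_Te$ be the one with least norm $\|\cdot\|_h$. It depends linearly on $e$. The prolongation is
\begin{gather}
  \label{eq:I}
  Iw=\Pi_h\widetilde w-\sum_T\chi_T\bar w_T .
\end{gather}
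It maps $V_H^0$ into $V_h^0$ and preserves the coarse fluxes.

\subsection{The overlapping Schwarz preconditioner}

For a vertex $\upsilon$ of $\T_H$, including those on $\partial D$, let $V^0_\upsilon$ be the space of functions in $V_h^0$ which vanish outside the coarse cells sharing $\upsilon$. Let $A$, $A_\upsilon$ and $A_H$ be the operators of $a_h$ on $V_h^0$, of $a_h$ on $V_\upsilon^0$, and of $b_H$ on $V_H^0$. Applying $A_\upsilon^{-1}$ means solving a discrete Stokes problem on a vertex patch. With the inclusions $I_\upsilon:V^0_\upsilon\to V_h^0$, the preconditioner for~\eqref{eq:discrete} is
\begin{gather}
  \label{eq:B}
  B=IA_H^{-1}I^t+\sum_\upsilon I_\upsilon A_\upsilon^{-1}I_\upsilon^t .
\end{gather}

\section{Comparison of drag and capacity}
\label{sec:drag}

We state the main theorem first and reduce it to Proposition~\ref{prop:fields}, which is proved in the next two subsections.

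\begin{theorem}
\label{th:main}
Let $K\subset\R^d$, $d\ge3$, be compact. For every $e\in\R^d$,
\begin{gather}
  \label{eq:main}
  |e|^2\Capa K\le\E_K^0(e)\le4\,|e|^2\Capa K .
\end{gather}
For every orthonormal basis,
\begin{gather}
  \label{eq:trace}
  \sum_{i=1}^d\E_K^0(e_i)\le4(d-1)\Capa K .
\end{gather}
For every rigid motion $w$,
\begin{gather}
  \label{eq:rigid}
  \E_K(w)\le\E_K^0(w)\le4d\,\E_K(w).
\end{gather}
\end{theorem}

\begin{proof}
The lower bounds are~\eqref{eq:lower}. For the upper bounds, let $K_j$ be closures of bounded open $C^\infty$ neighborhoods of $K$, decreasing to $K$. For an affine function $\ell$, let $\varphi_\ell^j\in\dot H^1$ minimize the Dirichlet integral among the functions equal to $\ell$ on $K_j$. It is admissible for $\E_K(\ell)$. Conversely, every admissible function equals $\ell$ on $K_j$ for large $j$. Hence
\begin{gather}
  \label{eq:limit}
  \|\nabla\varphi_\ell^j\|^2\to\E_K(\ell).
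\end{gather}
In a bounded component of $\R^d\setminus K_j$ we have $\varphi^j_\ell=\ell$, because $\ell$ is harmonic. We add these components to $K_j$, which does not change $\varphi_\ell^j$.

Now Proposition~\ref{prop:fields} applies to $K_j$, and the fields it provides are admissible for $\E_K^0$. By~\eqref{eq:limit}, part (i) gives~\eqref{eq:main} and~\eqref{eq:trace}. If $\nabla\ell$ and $\nabla m$ are orthonormal, part (ii) gives
\begin{gather}
  \label{eq:rot}
  \E_K^0(\ell\nabla m-m\nabla\ell)\le8\bigl(\E_K(\ell)+\E_K(m)\bigr)=8\,\E_K(\ell\nabla m-m\nabla\ell).
\end{gather}

By the normal form of skew matrices, a rigid motion is a sum $w=b+w_1+\dots+w_n$. Here $b$ is constant, each $w_j$ is a multiple of a field as in~\eqref{eq:rot}, and the summands take values in mutually orthogonal subspaces. Thus $\E_K(w)=\E_K(b)+\sum_j\E_K(w_j)$. Let $\iota=1$ if $b\ne0$ and $\iota=0$ otherwise, so that $\iota+2n\le d$. The triangle and Cauchy--Schwarz inequalities give
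\begin{gather*}
  \E^0_K(w)\le\Bigl(2\,\E_K(b)^{1/2}+\sqrt8\sum_j\E_K(w_j)^{1/2}\Bigr)^2\le(4\iota+8n)\,\E_K(w),
\end{gather*}
which proves~\eqref{eq:rigid}.
\end{proof}

\subsection{A gradient bound for harmonic coordinates}

In this and the next subsection, $K$ is the closure of a bounded open $C^\infty$ set, and its complement is connected. For an affine function $\ell$, let $\varphi_\ell\in\dot H^1$ equal $\ell$ on $K$ and be harmonic outside. It is smooth up to $\partial K$ from the outside, and its derivatives of order $j\ge0$ are $O(|x|^{2-d-j})$ at infinity. Set
\begin{gather*}
  U_\ell=\ell-\varphi_\ell .
\end{gather*}
This function depends linearly on $\ell$. It is Lipschitz on $\R^d$, zero on $K$, and harmonic outside $K$. For $\ell=1$, the maximum principle gives $0<U_1<1$ outside $K$.

We use the following form of the monotonicity formula, see~\cite[Lemma 5.1]{ACF} and~\cite[Theorem 2.4]{PSU}.

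\begin{proposition}[Alt, Caffarelli, Friedman]
\label{prop:acf}
Let $g_+$ and $g_-$ be nonnegative, locally Lipschitz, subharmonic functions on $\R^d$ with $g_+g_-=0$ and $g_\pm(x)=0$. Let
\begin{gather*}
  \Phi_\pm(r)=\frac1{r^2}\int_{|y-x|<r}\frac{|\nabla g_\pm(y)|^2}{|y-x|^{d-2}}\,dy .
\end{gather*}
Then $\Phi_+(r)\Phi_-(r)$ is nondecreasing for $r>0$.
\end{proposition}

The gradient of $U_\ell$ can be arbitrarily large near $K$. On the zero set of $U_\ell$ in the fluid, however, it obeys a bound which does not involve $K$.

\begin{lemma}
\label{lem:grad}
If $x\notin K$ and $U_\ell(x)=0$, then $|\nabla U_\ell(x)|\le|\nabla\ell|$.
\end{lemma}

\begin{proof}
The functions $g_\pm=\max\{\pm U_\ell,0\}$ are Lipschitz, nonnegative, and harmonic where they are positive. Hence they are subharmonic on all of $\R^d$, and Proposition~\ref{prop:acf} applies. Rescaling gives
\begin{gather*}
  \Phi_\pm(r)=\int_{\{|z|<1,\ \pm U_\ell(x+rz)>0\}}|\nabla U_\ell(x+rz)|^2\,|z|^{2-d}\,dz .
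\end{gather*}
For fixed $z\ne0$, we have
\begin{gather*}
  \nabla U_\ell(x+rz)\to\xi,\qquad r^{-1}U_\ell(x+rz)\to\xi\cdot z,
\end{gather*}
with $\xi=\nabla U_\ell(x)$ as $r\to0$ and $\xi=\nabla\ell$ as $r\to\infty$. Since $\nabla U_\ell$ is bounded, dominated convergence gives $\Phi_\pm(r)\to c|\xi|^2$ in both cases, where $c=\frac12\int_{|z|<1}|z|^{2-d}dz$. This includes the case $\xi=0$. By monotonicity, $c^2|\nabla U_\ell(x)|^4\le c^2|\nabla\ell|^4$.
\end{proof}

\subsection{Divergence free fields from pairs of harmonic functions}

For $\xi,\eta\in\R^d$, let $\xi\wedge\eta=(\xi_i\eta_j-\xi_j\eta_i)_{i<j}$, so that $|\xi\wedge\eta|^2=|\xi|^2|\eta|^2-(\xi\cdot\eta)^2$.

\begin{proposition}
\label{prop:fields}
For affine functions $\ell$ and $m$, the field
\begin{gather}
  \label{eq:field}
  v_{\ell,m}=(\ell\nabla m-m\nabla\ell)-(U_\ell\nabla U_m-U_m\nabla U_\ell)
\end{gather}
belongs to $\dot H^1$, is divergence free, and equals $\ell\nabla m-m\nabla\ell$ on $K$.
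\begin{enumerate}
\item[(i)] For $\ell=1$ and $m(x)=e\cdot x$, the field $v_e=v_{\ell,m}$ equals $e$ on $K$, and
\begin{gather*}
  \|\nabla v_e\|^2\le4|e|^2\|\nabla\varphi_1\|^2,
  \qquad
  \sum_{i=1}^d\|\nabla v_{e_i}\|^2\le4(d-1)\|\nabla\varphi_1\|^2 .
\end{gather*}
\item[(ii)] If $\nabla\ell$ and $\nabla m$ are orthonormal, then
\begin{gather*}
  \|\nabla v_{\ell,m}\|^2\le8\bigl(\|\nabla\varphi_\ell\|^2+\|\nabla\varphi_m\|^2\bigr).
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}
The field $J=U_\ell\nabla U_m-U_m\nabla U_\ell$ is zero in $K$. Outside, it is smooth up to $\partial K$ and vanishes there, because both $U_\ell$ and $U_m$ do. Hence $J$ is locally Lipschitz on $\R^d$, and its first derivatives can be computed separately inside and outside $K$. Outside, $\div J=U_\ell\triangle U_m-U_m\triangle U_\ell=0$. Thus $v=v_{\ell,m}$ is divergence free and has the stated values on $K$.

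Insert $U_\ell=\ell-\varphi_\ell$ and $U_m=m-\varphi_m$ into~\eqref{eq:field}. The terms without a potential cancel, so $v=O(|x|^{2-d})$ and $\nabla v=O(|x|^{1-d})$. Hence $v\in\dot H^1$. For a divergence free field in this space, Plancherel's theorem gives $\|\nabla v\|^2=\sum_{i<j}\|\partial_iv_j-\partial_jv_i\|^2$. The second derivatives of $U_\ell$ and $U_m$ cancel in these differences, and we obtain
\begin{gather}
  \label{eq:energy}
  \|\nabla v_{\ell,m}\|^2=4\int_{\R^d}\bigl|\nabla\ell\wedge\nabla m-\nabla U_\ell\wedge\nabla U_m\bigr|^2dx .
\end{gather}

\emph{(i)} Here the integrand is $|\nabla U_1\wedge\nabla U_m|^2$, and it vanishes in $K$. Fix $x\notin K$ and define a matrix $M=M(x)$ by
\begin{gather*}
  Me=\nabla U_m(x)-\lambda\nabla U_1(x),\qquad\lambda=\frac{U_m(x)}{U_1(x)},\qquad m(y)=e\cdot y .
\end{gather*}
The right hand side is linear in $e$. It is the gradient at $x$ of $U_{m-\lambda}$, and this function vanishes at $x$. Lemma~\ref{lem:grad} therefore gives $|Me|\le|e|$ for all $e$.

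Let $P$ be the orthogonal projection onto a hyperplane perpendicular to $\nabla U_1(x)$. At the point $x$,
\begin{gather*}
  |\nabla U_1\wedge\nabla U_m|^2=|\nabla U_1\wedge Me|^2=|\nabla\varphi_1|^2\,|PMe|^2 .
\end{gather*}
The matrix $PM$ has spectral norm at most one and rank at most $d-1$. Hence $|PMe|\le|e|$ and $\sum_i|PMe_i|^2\le d-1$. Both estimates now follow from~\eqref{eq:energy}.

\emph{(ii)} We claim that almost everywhere
\begin{gather}
  \label{eq:pointwise}
  \bigl|\nabla\ell\wedge\nabla m-\nabla U_\ell\wedge\nabla U_m\bigr|^2\le2\bigl(|\nabla\varphi_\ell|^2+|\nabla\varphi_m|^2\bigr).
\end{gather}
Neither side changes if $(\ell,m)$ is replaced by $(\ell\cos\theta+m\sin\theta,\ m\cos\theta-\ell\sin\theta)$, and the gradients remain orthonormal. Given $x\notin K$, choose $\theta$ such that $U_\ell(x)=0$ after this replacement. Then $|\nabla U_\ell(x)|\le1$ by Lemma~\ref{lem:grad}. In the interior of $K$ this bound is trivial. In both cases, the identity
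\begin{gather*}
  \nabla\ell\wedge\nabla m-\nabla U_\ell\wedge\nabla U_m=\nabla\varphi_\ell\wedge\nabla m+\nabla U_\ell\wedge\nabla\varphi_m
\end{gather*}
bounds the modulus of its left hand side at $x$ by $|\nabla\varphi_\ell|+|\nabla\varphi_m|$. This proves~\eqref{eq:pointwise}, and~\eqref{eq:energy} completes the proof.
\end{proof}

\subsection{General flows}

Other flows are reduced to rigid motions by a change of variables. The constants are then no longer explicit, but they remain independent of the obstacle. Let $B_r$ be the open ball of radius $r$ around the origin, and let $\|w\|_{C^2}$ be the largest of the supremum norms of $w$, $\nabla w$ and $\nabla^2w$.

\begin{theorem}
\label{th:flows}
For $d\ge3$, there is a constant $C_d$ such that the following holds for all compact $K\subset\R^d$.
\begin{enumerate}
\item[(i)] For every matrix $Z$ with trace zero and every $x_0\in\R^d$,
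\begin{gather*}
  \E_K^0\bigl(Z(x-x_0)\bigr)\le C_d\,|Z|^2\,\E_K(x-x_0).
\end{gather*}
\item[(ii)] If $K\subset\overline B_1$, then for every divergence free $C^2$ field $w$ with compact support in $B_2$,
\begin{gather*}
  \E_K^0(w)\le C_d\,\|w\|_{C^2}^2\Capa K .
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} We may take $x_0=0$. Let $S$ be skew, let $G$ be invertible, and set $\widetilde K=G^{-1}K$. If $\widetilde v$ is admissible for $\E^0_{\widetilde K}(Sx)$, then $G\widetilde v(G^{-1}x)$ is divergence free and equals $GSG^{-1}x$ near $K$. The same substitution, read backwards, compares $\E_{\widetilde K}(x)$ with $\E_K(x)$. Together with~\eqref{eq:rigid}, this gives
\begin{gather*}
  \E_K^0(GSG^{-1}x)\le C\,\E^0_{\widetilde K}(Sx)\le C'\,\E_{\widetilde K}(x)\le C''\,\E_K(x),
\end{gather*}
with constants depending only on $d$, $G$ and $S$.

It suffices to show that the matrices $GSG^{-1}$ span the matrices with trace zero, since we can then fix a basis among them. Let $E_{ij}$ be the matrix units and $i\ne j$. The span contains $S=E_{ij}-E_{ji}$ and its conjugate $2E_{ij}-\frac12E_{ji}$ under a diagonal matrix. Hence it contains $E_{ij}$ and $E_{ji}$. It is invariant under conjugation, so it also contains $E_{ii}-E_{jj}$, which is similar to $E_{ij}+E_{ji}$.

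\emph{(ii)} By homogeneity, let $\|w\|_{C^2}=1/2$. The field $W=e_1+w$ is divergence free and satisfies $W\cdot e_1\ge1/2$. Let $\Psi(x_1,x')$ be the position at time $x_1+2$ of the trajectory of $W$ which starts in $(-2,x')$. Every trajectory crosses the hyperplane $x_1=-2$ exactly once, and $\nabla\Psi$ is the identity there. Therefore $\Psi$ is a $C^2$ diffeomorphism of $\R^d$ with
\begin{gather*}
  \partial_1\Psi=W\circ\Psi,\qquad\det\nabla\Psi=1 .
\end{gather*}
A trajectory spends at most time $8$ in the support of $w$. Hence $|\Psi(x)-x|\le4$, and Gronwall's inequality bounds $\nabla\Psi$, its inverse and $\nabla^2\Psi$ by constants depending only on $d$. Thus $\widetilde K=\Psi^{-1}(K)$ lies in $\overline B_5$, and $\Capa\widetilde K\le C\Capa K$.

Let $v$ be admissible for $\E^0_{\widetilde K}(e_1)$. Multiply $v$ by a cut-off function which equals one on $B_6$ and vanishes outside $B_7$. The divergence of the product is supported in $\overline B_7\setminus B_6$ and has mean zero, so we can remove it with the Bogovski\u\i{} operator of this shell. We obtain a divergence free $\widetilde v\in H^1_0(B_7;\R^d)$ which equals $e_1$ near $\widetilde K$. By Sobolev's inequality, $\|\widetilde v\|+\|\nabla\widetilde v\|\le C\|\nabla v\|$.

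The Piola transform $(\nabla\Psi\,\widetilde v)\circ\Psi^{-1}$ is divergence free and equals $W$ near $K$. The norm of its gradient is at most $C\|\nabla v\|$. Taking the infimum over $v$ and using~\eqref{eq:main}, we find $\E^0_K(W)\le C\Capa K$. Since $w=W-e_1$, another application of~\eqref{eq:main} proves the claim.
\end{proof}

\section{Convergence analysis}
\label{sec:conv}

\begin{theorem}
\label{th:twolevel}
Let $d\ge3$, and let the meshes, the obstacles $K_T\subset T^\circ$ and the penalty be as in Section~\ref{sec:dg}. Then the spectrum of $BA$ on $V_h^0$ lies in an interval $[c,C]$, where $c>0$ and $C$ depend only on $d$, $k$ and $\sigma$. In particular, they do not depend on $D$, $H$, $h$ or the obstacles.
\end{theorem}

\begin{proof}
The standard identity for additive preconditioners with an auxiliary space~\cite{Nep,Xu} reads
\begin{gather*}
  (B^{-1}v,v)=\min\Bigl\{b_H(w,w)+\sum_\upsilon a_h(z_\upsilon,z_\upsilon)\ :\ v=Iw+\sum_\upsilon z_\upsilon\Bigr\},
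\end{gather*}
where $w\in V_H^0$ and $z_\upsilon\in V^0_\upsilon$. It holds provided that every $v\in V_h^0$ has such a decomposition.

Given $v$, let $w=\Pi_Hv\in V_H^0$ be the function with the same coarse fluxes, and let $z=v-Iw$. By Lemmas~\ref{lem:I} and~\ref{lem:R} below, $b_H(w,w)+\|z\|_h^2\lesssim\|v\|_h^2$. Since $I$ preserves coarse fluxes, $\Pi_Hz=0$. Lemma~\ref{lem:split} then splits $z$ into patch functions, and we obtain $(B^{-1}v,v)\lesssim a_h(v,v)$.

Conversely, take any decomposition of $v$. Each fine cell or face meets a bounded number of patches. Hence $\|v\|_h^2\lesssim\|Iw\|_h^2+\sum_\upsilon\|z_\upsilon\|_h^2$, and Lemma~\ref{lem:I} gives $a_h(v,v)\lesssim(B^{-1}v,v)$.
\end{proof}

The proof also shows that $A_H^{-1}$ may be replaced by any spectrally equivalent operator, at the price of its equivalence constants.

\subsection{Stability of the grid transfer}

Theorem~\ref{th:main} enters in the following lemma. Comparison with the enclosing cube $T^\circ$ would put $H^{d-2}$ in place of $\Capa K_T$, and Lemma~\ref{lem:R} fails for that coefficient.

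\begin{lemma}
\label{lem:I}
For all $w\in V_H^0$, there holds $\|Iw\|_h^2\lesssim b_H(w,w)$.
\end{lemma}

\begin{proof}
From~\eqref{eq:w} and the Poincar\'e inequality on $T$,
\begin{gather*}
  \|\nabla w'\|_T\lesssim\|\nabla w^c\|_T+H^{-1}\|w-w^c\|_T+\|\nabla w\|_T .
\end{gather*}
On $\partial T$, the difference $w-w'$ agrees with the polynomial $w-w^c$. Thus~\eqref{eq:C}, an inverse estimate and the coarse version of~\eqref{eq:avg} give $\|\nabla\widetilde w\|\lesssim\|w\|_H$. By~\eqref{eq:Pi}, the first term in~\eqref{eq:I} satisfies $\|\Pi_h\widetilde w\|_h\lesssim\|w\|_H$.

Let $v$ be admissible for $\E^0_{K_T}(e)$. Then $\zeta_Tv\in Y$, and $\Pi_h\bigl(\zeta_Tv-\C(\zeta_Tv)\bigr)$ is divergence free, vanishes outside $T$, and equals $e$ on $K_T$. It is therefore a competitor in the definition of $\chi_Te$. H\"older's and Sobolev's inequalities give $\|v\|_T\lesssim H\|\nabla v\|$. By~\eqref{eq:Pi} and~\eqref{eq:C}, the norm of the competitor is $\lesssim\|\nabla v\|$. Taking the infimum over $v$ and using Theorem~\ref{th:main},
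\begin{gather*}
  \|\chi_Te\|_h^2\lesssim\E^0_{K_T}(e)\le4|e|^2\Capa K_T .
\end{gather*}
Now take $e=\bar w_T$, use $|\bar w_T|^2\le H^{-d}\|w\|_T^2$, and sum over $T$.
\end{proof}

\begin{lemma}
\label{lem:R}
For $v\in V_h^0$ and $w=\Pi_Hv$, there holds
\begin{gather*}
  b_H(w,w)+\sum_T\Bigl(H^{-2}\|v-w\|_T^2+H^{-1}\|v-w\|_{\partial T}^2\Bigr)\lesssim\|v\|_h^2,
\end{gather*}
where traces are taken from inside $T$.
\end{lemma}

\begin{proof}
For every cell $T$ of the whole coarse grid, let $m_T$ be the mean of $v^c$ on $T$, and let
\begin{gather*}
  \eta_T^2=\|\nabla v^c\|_T^2+h^{-2}\|v-v^c\|_T^2 .
\end{gather*}
Both vanish for $T\notin\T_H$, and $\sum_T\eta_T^2\lesssim\|v\|_h^2$ by~\eqref{eq:avg}. We apply the Poincar\'e and trace inequalities to $v^c-m_T$, and an inverse estimate on the fine cells to $v-v^c$. This gives
\begin{gather}
  \label{eq:poincare}
  H^{-2}\|v-m_T\|_T^2+H^{-1}\|v-m_T\|_{\partial T}^2\lesssim\eta_T^2 .
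\end{gather}
On $T$, the polynomial $w-m_T$ is determined by the fluxes of $v-m_T$. Hence $\|w-m_T\|_T^2\lesssim H\|v-m_T\|^2_{\partial T}$, and by inverse estimates,
\begin{gather}
  \label{eq:coarse}
  \|\nabla w\|_T^2+H^{-2}\|w-m_T\|_T^2+H^{-1}\|w-m_T\|_{\partial T}^2\lesssim\eta_T^2 .
\end{gather}
If $T$ and $T'$ share a face, the Poincar\'e inequality on their union gives $H^{d-2}|m_T-m_{T'}|^2\lesssim\eta_T^2+\eta_{T'}^2$. With~\eqref{eq:poincare} and~\eqref{eq:coarse}, this bounds $\|w\|_H$ and the terms containing $v-w$.

Finally, the continuous field $\zeta_T(m_T-v^c)$ equals $m_T$ on $K_T$. Thus
\begin{gather*}
  |m_T|^2\Capa K_T\le\bigl\|\nabla\bigl(\zeta_T(m_T-v^c)\bigr)\bigr\|^2\lesssim\eta_T^2 .
\end{gather*}
Since $\Capa K_T\lesssim H^{d-2}$, this and~\eqref{eq:coarse} bound the second term in~\eqref{eq:b}.
\end{proof}

\subsection{Decomposition into divergence free patch functions}

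\begin{lemma}
\label{lem:split}
Every $z\in V_h^0$ with $\Pi_Hz=0$ is a sum of functions $z_\upsilon\in V^0_\upsilon$ with $\sum_\upsilon\|z_\upsilon\|_h^2\lesssim\|z\|_h^2$.
\end{lemma}

\begin{proof}
Let $g$ be the even, continuous, piecewise linear function with $g(0)=1$, $g=1/2$ on $[1/4,3/4]$ and $g=0$ on $[1,\infty)$. The functions
\begin{gather*}
  \theta_\upsilon(x)=\prod_{i=1}^dg\Bigl(\frac{x_i-\upsilon_i}H\Bigr)
\end{gather*}
form a partition of unity on $D$, subordinate to the vertex patches. They are constant on every $T^\circ$. Hence $\div(\theta_\upsilon z)=\nabla\theta_\upsilon\cdot z$ vanishes there, and $\theta_\upsilon z\in Y$. Set
\begin{gather*}
  z_\upsilon=\Pi_h\bigl(\theta_\upsilon z-\C(\theta_\upsilon z)\bigr).
\end{gather*}
By Lemma~\ref{lem:C}, this function is divergence free and vanishes on the obstacles and outside the patch. So $z_\upsilon\in V_\upsilon^0$. Since $\C z=0$, linearity gives $\sum_\upsilon z_\upsilon=\Pi_hz=z$. By~\eqref{eq:Pi}, \eqref{eq:C} and the bounded overlap of the patches,
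\begin{gather*}
  \sum_\upsilon\|z_\upsilon\|_h^2\lesssim\|z\|_h^2+\sum_T\bigl(H^{-2}\|z\|_T^2+H^{-1}\|z\|_{\partial T}^2\bigr).
\end{gather*}
Lemma~\ref{lem:R}, applied to $z$, bounds the last sum by a multiple of $\|z\|_h^2$.
\end{proof}

\section{Consequences and examples}
\label{sec:examples}

In this section $d=3$ and $\Capa K>0$. The \emph{electrostatic radius} of $K$ is $r_C=\Capa K/(4\pi)$. If a unit force $e$ acts at the point $x_0$ and the body is free to rotate, the velocity of $x_0$ in direction $e$ is
\begin{gather*}
  \mu(x_0,e)=\sup_{w\text{ rigid}}\bigl(2e\cdot w(x_0)-\E_K^0(w)\bigr).
\end{gather*}
The \emph{Stokes radius} $r_S$, which appears in the Stokes--Einstein law of diffusion, is defined by
\begin{gather*}
  \frac1{6\pi r_S}=\inf_{x_0}\frac13\sum_{i=1}^3\mu(x_0,e_i).
\end{gather*}
The approximation of~\cite{HD} is $r_S\approx r_C$.

For the second approximation, let $Z_1,\dots,Z_5$ be an orthonormal basis of the symmetric matrices with trace zero, and set
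\begin{gather*}
  s(K)=\sum_{n=1}^5\ \inf_{w\text{ rigid}}\E^0_K(Z_nx+w),
  \qquad
  \alpha(K)=\inf_{x_0}\E_K(x-x_0).
\end{gather*}
Here $\alpha(K)$ is the trace of the polarizability tensor of the conductor $K$. The number $s(K)/10$ is the Einstein coefficient, that is, the first order increase of viscosity per number density of randomly oriented, freely moving copies of $K$.

\begin{corollary}
\label{cor}
There is an absolute constant $C$ such that every compact $K\subset\R^3$ of positive capacity satisfies
\begin{gather*}
  r_C\le r_S\le\frac{16}9\,r_C,
  \qquad
  \frac23\,\alpha(K)\le s(K)\le C\,\alpha(K).
\end{gather*}
\end{corollary}

\begin{proof}
Restricting $w$ to multiples of $e_i$ gives $\mu(x_0,e_i)\ge1/\E_K^0(e_i)$. By~\eqref{eq:trace} and the inequality between harmonic and arithmetic means, $\sum_i\mu(x_0,e_i)\ge9/(8\Capa K)$. This is $r_S\le\frac{16}9r_C$.

The lower bound for $r_S$ is the classical variational estimate, which we repeat for completeness. Let $\nu$ be the equilibrium probability measure of $K$. Its energy is $(2\pi)^{-3}\int|\widehat\nu|^2|\xi|^{-2}d\xi=1/\Capa K$. Let $x_0$ be its barycenter. If $w$ is rigid and $v$ is admissible for $\E^0_K(w)$, then $w(x_0)=\int v\,d\nu$. Maximizing $2\int e\cdot v\,d\nu-\|\nabla v\|^2$ over all divergence free $v\in\dot H^1$ in Fourier variables, we find
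\begin{gather*}
  \mu(x_0,e)\le(2\pi)^{-3}\int\Bigl(1-\frac{(e\cdot\xi)^2}{|\xi|^2}\Bigr)\frac{|\widehat\nu(\xi)|^2}{|\xi|^2}\,d\xi .
\end{gather*}
The sum of the right hand sides over $e_1,e_2,e_3$ is $2/\Capa K$. Hence $r_S\ge r_C$.

The upper bound for $s(K)$ is Theorem~\ref{th:flows}(i). For the lower bound, choose orthonormal coordinates in which the quadratic form $\xi\mapsto\inf_c\E_K(\xi\cdot x+c)$ is diagonal, with entries $\alpha_i\ge0$. Then $\alpha(K)=\sum_i\alpha_i$. For $w=b+Sx$ with skew $S$, inequality~\eqref{eq:lower} gives
\begin{gather*}
  \E_K^0(Z_nx+w)\ge\sum_{i,j}(Z_n+S)_{ij}^2\,\alpha_j\ge\sum_i(Z_n)_{ii}^2\,\alpha_i .
\end{gather*}
The claim follows from $\sum_n(Z_n)_{ii}^2=2/3$.
\end{proof}

Table~\ref{tab} lists classical exact values, see~\cite{HB}. The slender spheroid shows that the lower constant in~\eqref{eq:main} is optimal in three dimensions. The disc shows that the best upper constant lies between $2$ and $4$.

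\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
body and direction & $\E^0_K(e)/\Capa K$\\\hline
prolate spheroid, slender limit, along the axis & $1$\\
circular disc, edgewise & $4/3$\\
ball & $3/2$\\
prolate spheroid, slender limit, across the axis & $2$\\
circular disc, broadside & $2$\\\hline
any compact set of positive capacity & in $[1,4]$\\\h\hline
\end{tabular}
\caption{Ratio of drag and capacity in three dimensions.}
\label{tab}
\end{table}

For a given smooth body, formula~\eqref{eq:energy} is an upper bound for the drag which requires only two scalar Dirichlet problems. For the unit ball, $U_1=1-r^{-1}$ and $U_{x_3}=x_3(1-r^{-3})$ with $r=|x|$. The bound is
\begin{gather*}
  4\cdot\frac{8\pi}3\int_1^\infty(1-r^{-3})^2\,r^{-2}\,dr=\frac{48\pi}7,
\end{gather*}
which is $8/7$ times the exact value $6\pi$.

\section{Conclusions}

In dimension three and higher, incompressibility raises the energy needed to translate an obstacle by a factor of at most four, whatever its shape. A coarse mesh can therefore represent an unresolved obstacle by a single number, its capacity. For obstacles confined to the central parts of the coarse cells, this gives a uniform two-level preconditioner on the divergence free subspace.

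The preconditioning result concerns the velocity, uses exact patch solves, and has constants which may depend on the polynomial degree. It does not cover obstacles which cross coarse faces. The comparison theorems have no such geometric restriction. The examples suggest that the best constant in~\eqref{eq:main} may be $2$, but we have not proved this.

\end{document}
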